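\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem*{theorem*}{Theorem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\SL}{\mathrm{SL}_2(\C)}
\newcommand{\SAT}[1]{\mathrm{#1SAT}}
\newcommand{\QSAT}{\mathrm{2QSAT}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bk}[1]{\ket{#1}\bra{#1}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{On the precision lost in solving quantum 2SAT from approximate clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
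How well can quantum 2SAT be solved when each of its $m$ projectors is known only up to an error $\epsilon$? Arad, Bouland, Grier, Santha, Sundaram and Zhang (MFCS '16) met this question when they learnt hidden instances by trial and error, and left it open. Say that a state solves an instance to precision $\delta$ if its energy is at most $\delta^2m$. With unlimited time, a satisfiable instance can be solved to precision $2\epsilon$. We show that for every fixed $\gamma>0$ and every sufficiently small $\epsilon\ge 1/\poly(m)$, it is $\NP$-hard to tell an instance that is $\epsilon$-close to satisfiable from one that no state solves to precision $c_0\min\{\sqrt\epsilon,\,m^{1/2-\gamma}\epsilon\}$, where $c_0>0$ is an absolute constant. It follows that the ground energy of a sum of two-qubit projectors on $n$ qubits is $\NP$-hard to approximate within a factor $n^{1-\gamma}$. The exponents in the precision bound are optimal. For satisfiable instances with at most one projector on each pair of qubits, we give a randomized algorithm that attains precision $O(\min\{\sqrt{\epsilon\log n},\,\sqrt m\,\epsilon\log n\})$ in time $\poly(n,1/\epsilon)$.
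\end{abstract}

\section{Introduction}

Quantum 2SAT ($\QSAT$) asks whether a collection of two-qubit projectors has a common null vector. Bravyi \cite{Bra06} placed it in polynomial time, and it is now known to need only a linear number of arithmetic operations \cite{ASSZ18,dBG16}. These algorithms are given the projectors exactly. A projector that has been learnt from experiments is never exact, and it cannot be repaired by rounding as a Boolean clause can. This leads to the question studied here:
\begin{center}
\emph{If the clauses of $\QSAT$ are known to precision $\epsilon$,\\ to what precision can the instance be solved in polynomial time?}
\end{center}

The question comes from the work of Arad, Bouland, Grier, Santha, Sundaram and Zhang \cite{ABG16} on the trial and error model of Bei, Chen and Zhang \cite{BCZ13}. In their setting the instance is hidden. One proposes a state, and an oracle names the clause that it violates most. They use this oracle to learn every projector up to an error $\epsilon$, provided that the interaction graph is not star-like, and they point out that a realistic oracle supports only inverse polynomial $\epsilon$. The known $\QSAT$ algorithms can magnify such errors exponentially, so they leave open whether an instance that has been learnt in this way can also be solved.

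There is no lack of information. Following \cite{ABG16}, say that a state solves an instance with $m$ clauses \emph{to precision $\delta$} if its energy is at most $\delta^2m$. If the hidden instance is satisfiable, a ground state of the learnt instance solves it to precision $2\epsilon$. One might therefore hope for a stable $\QSAT$ algorithm, which turns learning to precision $\epsilon$ into solving to precision $O(\epsilon)$. We show that this is $\NP$-hard, and we find the exponents of the loss that has to be accepted.

\subparagraph*{Relation to prior work.}
Almost satisfiable classical formulas have been studied since Zwick \cite{Zwi98}; see \cite{BCGPZ26} for recent results. If all but an $\alpha$ fraction of the clauses of a $\SAT{2}$ formula can be satisfied, one can efficiently satisfy all but an $O(\sqrt\alpha)$ fraction \cite{CMM09}. Doing better for constant $\alpha$ is as hard as Unique Games \cite{KKMO07}. For inverse polynomial $\alpha$ the square root disappears, because the least number of violated clauses can be approximated within $O(\sqrt{\log n})$ \cite{ACMM05}. In our problem the square root persists at inverse polynomial scales, and the reduction does not use Unique Games.

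On the quantum side, de Beaudrap, Osborne and Eisert \cite{dBOE10} give variational bounds for perturbations of a known frustration-free Hamiltonian. Piddock \cite{Pid25} proves that Quantum Max-Cut is $\NP$-hard to approximate within some constant factor. The closest recent work that we know is by Hecker \cite{Hec26}. He studies one family of two-qubit interactions as it approaches a frustration-free limit, and finds both polynomial time and QMA-complete regimes, the latter even when the total frustration tends to zero. Those results concern additive estimates of the ground energy. We know of no earlier polynomial-factor hardness for the ground energy of $\QSAT$, and of no earlier lower bound of this order on the precision lost between learning and solving.

Several of our tools are borrowed. Viewing an entangled clause as a map from the state of one qubit to the state of another goes back to \cite{Bra06}. Suppressing entanglement by replacing each qubit with many copies is a mean-field idea \cite{Lie73,BH16,Pid25}, and we analyze it with the estimator used for classical shadows \cite{HKP20}. Our algorithm starts from a Sherali--Adams relaxation \cite{SA90} and propagates values inside the parts of a low-diameter partition, as in algorithms for unique games \cite{Tre08,GT06}.

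\subparagraph*{Our Results.}
All our instances have at most one projector on each pair of qubits, as in the learning theorem of \cite{ABG16}. The main result is the following lower bound, proved in Sections~\ref{sec:product} and~\ref{sec:hard}.

\begin{theorem*}[Informal statement]
Fix $\gamma>0$ and let $\epsilon\ge1/\poly(m)$ be sufficiently small. It is $\NP$-hard to distinguish $\QSAT$ instances with $m$ clauses that
\begin{enumerate}
\item[(a)] are $\epsilon$-close to a satisfiable instance, from those that
\item[(b)] cannot be solved to precision $c_0\min\{\sqrt\epsilon,\,m^{1/2-\gamma}\epsilon\}$ by any state, entangled or not.
\end{enumerate}
\end{theorem*}

This limits every solver that sees only the learnt instance. It also has a consequence for instances that are known exactly: it is $\NP$-hard to distinguish ground energy at most $n^{-1+\gamma}$ from ground energy at least $1$ (Corollary~\ref{cor:energy}). So the $O(\sqrt{\log n})$ approximation for classical $\SAT{2}$ has no quantum counterpart unless $\mathrm P=\NP$.

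The reduction simulates a $\SAT{3}$ clause by $O(N)$ two-qubit clauses. They read off the binary digits of a point on the Bloch sphere, magnifying its neighbourhood by a factor of two at each step. A product state that makes all three literals false violates one of these clauses by a constant. A true literal allows every clause to be satisfied up to an amplitude $O(1/N)$. The average energies in the two cases are $\Omega(1/N)$ and $O(1/N^2)$, which is the source of the square root.

In Section~\ref{sec:alg} we show that the exponents in the lower bound are the right ones.

\begin{theorem*}[Informal statement]
Given the clauses of a satisfiable $\QSAT$ instance up to an error $\epsilon$, a randomized algorithm solves it to precision $O(\min\{\sqrt{\epsilon\log n},\,\sqrt m\,\epsilon\log n\})$ in time $\poly(n,1/\epsilon)$.
\end{theorem*}

Together the two theorems answer the question of \cite{ABG16}. For $\epsilon=m^{-a}$, the boundary between easy and $\NP$-hard lies at $\delta=m^{-a/2}$ when $0<a\le1$ and at $\delta=m^{1/2-a}$ when $a\ge1$, up to an arbitrarily small change in the exponent. For instance, to separate satisfiable instances from those with ground energy at least $1$, it suffices to know the clauses to within a small constant times $1/(m\log n)$, while the task is $\NP$-hard at $m^{-1+\gamma}$.

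We do not know whether the logarithms are needed. We also do not claim that the factor $n^{1-\gamma}$ for the ground energy is optimal, since our algorithm needs a nearby satisfiable instance and not only a small ground energy.

\section{Notations and Preliminaries}

\subparagraph*{Quantum 2SAT.}
An \emph{instance} is a sum $H=\sum_{e=1}^m\Pi_e$ of nonzero projectors, called \emph{clauses}, that act on distinct pairs among $n$ qubits. Every qubit lies in some clause, so $n\le2m$. The \emph{degree} of $H$ is the largest number of clauses on one qubit. Its ground energy is $E_0(H)$, and it is \emph{satisfiable} if $E_0(H)=0$. Inputs to algorithms have entries in $\mathbb Q(i)$.

The \emph{residual} of a clause $\Pi$ in a pure state $\ket\psi$ is $\norm{\Pi\ket\psi}$, the square root of its energy. A state $\rho$ \emph{solves $H$ to precision $\delta$} if $\Tr(\rho H)\le\delta^2m$. A \emph{product state} is a tensor product of pure one-qubit states.

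\subparagraph*{Noisy Quantum 2SAT.}
Two instances $H,H'$ are \emph{$\epsilon$-close} if their clauses act on the same pairs and $\norm{\Pi_e-\Pi'_e}\le\epsilon$ for all $e$. Unmarked matrix norms are operator norms; the Frobenius norm would change only constants. By the triangle inequality,
\begin{equation}\label{eq:transfer}
\text{a state that solves $H$ to precision $\delta$ solves $H'$ to precision $\delta+\epsilon$.}
\end{equation}
In \emph{noisy $\QSAT$ with parameters $(\epsilon,\delta)$} the input is an instance $H'$ that is $\epsilon$-close to an unknown instance $H$. We are promised that either $E_0(H)=0$ or $E_0(H)>\delta^2m$, and must decide which. By \eqref{eq:transfer}, the input determines the answer whenever $\delta\ge2\epsilon$.

\subparagraph*{Coordinates and distances.}
For nonzero $a,b\in\C^2$ put
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad [a,b]=a^TJb,\qquad d(a,b)=\frac{|[a,b]|}{\norm a\norm b}.
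\]
Then $d$ is the trace distance between the corresponding pure states, so it obeys the triangle inequality. We have $[Ta,Tb]=\det(T)[a,b]$. For $T\in\SL$ we have $\norm{T^{-1}}=\norm T$, and hence
\begin{equation}\label{eq:lip}
d(Ta,Tb)\le\norm T^2d(a,b).
\end{equation}
The \emph{coordinate} of the state $a_0\ket0+a_1\ket1$ is $\zeta=a_1/a_0\in\C\cup\{\infty\}$. We apply $d$ to coordinates as well, so that $d(\zeta,\infty)=(1+|\zeta|^2)^{-1/2}$. Invertible matrices act on coordinates as M\"obius maps.

\subparagraph*{Wires and tests.}
A rank-one clause is given by a matrix $M$ of Frobenius norm one, and its residual on unit vectors $a,b$ is $|a^TMb|$. The lower bound uses two kinds of rank-one clauses on qubits $u,v$.
\begin{itemize}
\item If $f$ is the M\"obius map of a matrix $A$, the \emph{wire} $\zeta_v=f(\zeta_u)$ is the clause with bilinear form $[Aa,b]/\norm A_F$. Its residual is $d(f(\zeta_u),\zeta_v)\,\norm{Aa}/\norm A_F$.
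\item The \emph{test} $(\zeta_u=p)\vee(\zeta_v=\infty)$ is the projector onto $\ket{p^\perp}_u\ket0_v$, where $\ket{p^\perp}$ is orthogonal to the state with coordinate $p$. Its residual is $d(\zeta_u,p)\,d(\zeta_v,\infty)$.
\end{itemize}

\subparagraph*{Known results.}
Besides Azuma's inequality and polynomial time algorithms for linear programming and $\SAT{2}$, we use three facts.

\begin{fact}[\cite{Fei98}]\label{fact:pcp}
For some constant $\beta>0$ the following is $\NP$-hard. Given a $\SAT{3}$ formula with $k$ clauses, each on three distinct variables, in which every variable occurs five times, decide whether it is satisfiable or every assignment falsifies at least $\beta k$ clauses.
\end{fact}

\begin{fact}[{\cite[Theorem 4 of the arXiv version]{ASSZ18}}]\label{fact:product}
A satisfiable instance has a ground state that is a tensor product of one-qubit and two-qubit states, with two-qubit factors only on pairs that carry a clause of rank three.
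\end{fact}

\begin{fact}[\cite{Bar96,CKR04}]\label{fact:partition}
Given an $n$-vertex graph with positive edge lengths and $\Delta>0$, one can sample in polynomial time a partition of the vertices such that each part lies within distance $\Delta$ of some vertex, called its centre, and any $u,v$ are separated with probability $O(\log n)\dist(u,v)/\Delta$.
\end{fact}

\section{An easier case: product states}\label{sec:product}

We first give a reduction that is sound against product states.

\begin{prop}\label{prop:gadget}
There is an absolute constant $r\in(0,1/5)$ with the following property. Let $\Phi$ be a formula of the form in Fact~\ref{fact:pcp} and let $N\ge16$ be a power of two. In time $\poly(k,N)$ one can construct an instance $H_N$ of degree $O(1)$, consisting of $O(kN)$ wires and tests, such that:
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, some product state satisfies every wire exactly and, in every test $(\zeta_u=p)\vee(\zeta_v=\infty)$, has $\zeta_v\neq\infty$ and
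\begin{equation}\label{eq:honest}
d(\zeta_u,p)\le\frac{15}{N}\,|\zeta_v|.
\end{equation}
\item[(b)] If every assignment falsifies at least $q$ clauses of $\Phi$, then every product state has residual greater than $r$ on at least $q$ clauses of $H_N$.
\end{enumerate}
\end{prop}

Note that \eqref{eq:honest} bounds the residual of the test by $15/N$.

Each variable of $\Phi$ gets a qubit, on which $\infty$ stands for true and $0$ for false. A literal is thus a pair $(u,p)$, where $u$ is a qubit and $p\in\{0,\infty\}$ is the value that makes it true. We \emph{decode} a product state by declaring a variable true when its coordinate has modulus at least $1$. If $d(\zeta_u,p)<1/\sqrt2$, then the literal $(u,p)$ is decoded as true.

Each clause of $\Phi$ gets a \emph{selector} qubit, whose coordinate $z$ is meant to point to a true literal. We look at $z$ through the three M\"obius maps
\[
f_1(z)=10z,\qquad f_2(z)=10\,\frac{2z-3}{2+3z},\qquad f_3(z)=10\,\frac{2z+3}{2-3z},
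\]
whose zeros are $z_1=0$, $z_2=3/2$ and $z_3=-3/2$.

\begin{lemma}\label{lem:cover}
If $j\ne l$ then $15\le|f_j(z_l)|<\infty$. For every $z\in\C\cup\{\infty\}$ there is a $j$ with $|f_j(z)|\le10$.
\end{lemma}
\begin{proof}
The six values $|f_j(z_l)|$ are all $15$ or $24$. If $|z|\le1$, take $j=1$. If $|z|\ge1$ and $\operatorname{Re}z\ge0$, take $j=2$, since $|2+3z|^2-|2z-3|^2=5|z|^2-5+24\operatorname{Re}z\ge0$. The case $\operatorname{Re}z\le0$ is symmetric, with $j=3$. Finally $f_2(\infty)=20/3$.
\end{proof}

\subparagraph*{The switch.}
We join the selector to the $j$-th literal $(u,p)$ of its clause by a gadget that we call a \emph{switch}. Write $w=f_j(z)$. The switch is to force the literal to be true when $|w|\le10$, and to cost almost nothing when $|w|\ge15$. Its \emph{nodes} are new qubits named $(t,g)$, where $t\ge0$ is the level and $g\in\mathbb Z[i]$. The intended coordinate of the node $(t,g)$ is $2^tw-g$.
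\begin{enumerate}
\item For each $g\in\mathbb Z[i]$ with $|g|\le11$, create the node $(0,g)$ and the wire $\zeta_{0,g}=f_j(z)-g$ from the selector.
\item A node $(t,g)$ is \emph{inner} if $2^t\max\{|g|,4\}<N$. For each inner node and each $s\in\mathbb Z[i]$ with $|s|<3$, create the child $(t+1,2g+s)$ if it does not yet exist, and add the wire $\zeta_{t+1,2g+s}=2\zeta_{t,g}-s$.
\item A node that is not inner and has $|g|\le4$ is an \emph{exit}. For each exit add the test $(\zeta_u=p)\vee(\zeta_{t,g}=\infty)$.
\item Every other node is a \emph{dead end}. For each dead end add two new qubits $y,y'$, the wires $\zeta_y=\zeta_{t,g}$ and $\zeta_{y'}=\zeta_{t,g}$, and the test $(\zeta_y=-g)\vee(\zeta_{y'}=\infty)$.
\end{enumerate}

\begin{lemma}\label{lem:switch}
A switch has $O(N)$ clauses and degree $O(1)$. Moreover, for an absolute constant $r\in(0,1/5)$:
\begin{enumerate}
\item[(a)] Suppose that $w=0$ and $\zeta_u=p$, or that $15\le|w|<\infty$. Give every node, and both copies of every dead end, the intended coordinate. Then all wires are satisfied exactly and all tests obey \eqref{eq:honest}.
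\item[(b)] If a product state has $|w|\le10$ and residual at most $r$ on every clause of the switch, then the literal $(u,p)$ is decoded as true.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $t$, every node has $|g|\le14\cdot2^t-3$. An inner node also has $|g|<N2^{-t}$ and $2^t<N/4$. So level $t$ has $O(\min\{4^t,N^24^{-t}\})$ inner nodes, and the sum over $t$ is $O(N)$. Each node has $O(1)$ parents and children, which gives the bound on the size. All exits lie on the level with $2^t=N/4$, so there are $O(1)$ of them and the degree is bounded.

(a) The intended coordinates satisfy the wires. If $w=0$ and $\zeta_u=p$, the left side of \eqref{eq:honest} vanishes in every test. If $|w|\ge15$, the intended coordinate $\zeta=2^tw-g$ has $|\zeta|\ge2^t$. At an exit $15|\zeta|/N\ge15/4>1$, so \eqref{eq:honest} holds. At a dead end $2^t|g|\ge N$, and therefore
\[
d(\zeta,-g)\le d(\zeta,\infty)+d(\infty,-g)\le2^{-t}+\frac1{|g|}\le\frac{15}{|g|}\le\frac{15\cdot2^t}{N}\le\frac{15}N|\zeta|.
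\]

(b) The wires use a fixed finite set of M\"obius maps, independent of $N$. We can thus fix $r\in(0,1/5)$ so that, whenever one of these wires $\zeta'=f(\zeta)$ has residual at most $r$ and $|f(\zeta)|\le1$, we have $|\zeta'-f(\zeta)|\le1/4$.

Call a node \emph{active} if its coordinate has modulus at most $1$. Let $g$ be a Gaussian integer nearest to $w$. Then $|g|\le11$ and $|\zeta_{0,g}|\le1/\sqrt2+1/4<1$, so $(0,g)$ is active. If an inner node with coordinate $\zeta$ is active, a Gaussian integer $s$ nearest to $2\zeta$ has $|s|<3$, and the corresponding child is active by the same estimate. Descending in this way we reach an active exit or an active dead end.

At an active dead end $|\zeta_y|,|\zeta_{y'}|\le5/4$, so both points are at distance more than $0.6$ from $\infty$. Since $|g|>4$, we have $d(-g,\infty)<0.25$. The test then has residual at least $0.35\cdot0.6>r$, which is excluded. So we reach an exit, and its test gives $d(\zeta_u,p)\le\sqrt2\,r<1/\sqrt2$.
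\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
Let $H_N$ consist of the $3k$ switches. Its clauses act on distinct pairs, and its size and degree are bounded by Lemma~\ref{lem:switch}. For (a), encode a satisfying assignment on the variable qubits, and set each selector to a point $z_j$ such that the $j$-th literal of its clause is true. By Lemma~\ref{lem:cover}, Lemma~\ref{lem:switch}(a) applies to every switch.

For (b), decode the product state and consider a falsified clause of $\Phi$. By Lemma~\ref{lem:cover} one of its switches has $|w|\le10$, and by Lemma~\ref{lem:switch}(b) that switch contains a clause with residual greater than $r$. Different switches share no clause.
\end{proof}

\section{Hardness of Noisy Quantum 2SAT}\label{sec:hard}

We now state the lower bound in full.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0\in(0,1)$ such that the following holds. Fix $\gamma\in(0,1/2)$. Let $\epsilon=\epsilon(m)$ be rational and computable in time $\poly(m)$, with $1/\poly(m)\le\epsilon\le c_0^2/4$, and put
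\[
\delta=c_0\min\{\sqrt\epsilon,\ m^{1/2-\gamma}\epsilon\}.
\]
Given an instance $H'$ with $m$ rank-one clauses and degree $O(\log(1/\epsilon))$, it is $\NP$-hard to distinguish between the cases
\begin{enumerate}
\item[(a)] $H'$ is $\epsilon$-close to a satisfiable instance, and
\item[(b)] $E_0(H')>\delta^2m$.
\end{enumerate}
In particular, noisy $\QSAT$ with parameters $(\epsilon,\delta)$ is $\NP$-hard.
\end{theorem}

The upper bound on $\epsilon$ ensures that $\delta\ge2\epsilon$ for large $m$. Two things have to be added to Proposition~\ref{prop:gadget}. We must rule out entangled states, and we must reach values of $\epsilon$ below $1/m$.

\subparagraph*{Dealing with entangled states.}
For an instance $H$ and an integer $K$, let $H^{(K)}$ be obtained by replacing each qubit $u$ with $K$ qubits $(u,1),\dots,(u,K)$, and each clause on $u,v$ with $K^2$ copies, one on each pair $(u,i),(v,j)$. An error of $1/\poly(K)$ per clause would force $K$ to be polynomial in $N$ and would spoil the exponents. The next lemma gives up a constant factor in return for an exponentially small error.

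\begin{lemma}\label{lem:blowup}
Suppose that $H$ has $m_0$ clauses and that every product state has residual greater than $r\in(0,1)$ on at least $q$ of them. Then, with $\tau=r^2/24$,
\[
E_0(H^{(K)})\ge K^2\big(\tau q-22\,m_0\,e^{-\tau^2K/200}\big).
\]
\end{lemma}
\begin{proof}
Take any state of the enlarged system and measure every qubit in an independent, uniformly random Pauli basis. If qubit $(u,i)$ is found in the state $\ket s$, put $\hat\rho_{u,i}=3\bk s-I$. This matrix has trace one and trace norm $3$. Its expectation is the state of the qubit before the measurement, and the expectation of $\hat\rho_{u,i}\otimes\hat\rho_{v,j}$ is the state of the pair. After conditioning on outcomes at other qubits, the same holds for the conditional state.

Let $\bar\rho_u=\frac1K\sum_i\hat\rho_{u,i}$. Let $\vec b_u$ be its Bloch vector, $\ket{x_u}$ a top eigenvector, and $\alpha_u=\max\{0,|\vec b_u|-1\}$. Put $\sigma_u=\bar\rho_u$ if $|\vec b_u|\le1$, and $\sigma_u=\bk{x_u}$ otherwise. In both cases $\sigma_u\succeq\frac12\bk{x_u}$ and $\norm{\sigma_u-\bar\rho_u}_1=\alpha_u$.

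Fix a clause $\Pi$ of $H$ on $u,v$, and let $X=\Tr\Pi(\bar\rho_u\otimes\bar\rho_v)$. Then
\[
\tfrac14\norm{\Pi\ket{x_u}\ket{x_v}}^2\le\Tr\Pi(\sigma_u\otimes\sigma_v)\le X+\alpha_u+3\alpha_v .
\]
Since $r^2/4=6\tau$, a residual greater than $r$ implies $X>2\tau$, $\alpha_u>\tau$ or $\alpha_v>\tau$. We bound the probabilities of these events.

Reveal the outcomes at $(u,1),\dots,(u,K)$ in order. The conditional expectation of each new Bloch vector is the Bloch vector of a state, so it has length at most one. Each coordinate differs from its conditional expectation by at most $4$. Azuma's inequality for the three coordinates gives $\Pr[\alpha_u>\tau]\le6e^{-\tau^2K/96}$.

Next, $X$ is the average over $l\in\mathbb Z_K$ of
\[
X_l=\frac1K\sum_{i\in\mathbb Z_K}\Tr\Pi(\hat\rho_{u,i}\otimes\hat\rho_{v,i+l}).
\]
For fixed $l$ the $K$ pairs are disjoint. Reveal them in order and write $X_l=P_l+Z_l$, where $P_l$ is the average of the conditional expectations of the summands. Each conditional expectation is the energy of $\Pi$ in some state, so it lies in $[0,1]$. Hence $P_l\ge0$, and $Z_l$ is an average of martingale differences bounded by $10$. Writing $x_+=\max\{x,0\}$, we get
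\[
\E(X_l-\tau)_+\le\E P_l+10\Pr[Z_l>\tau]\le\E X_l+10e^{-\tau^2K/200}.
\]
Convexity and Markov's inequality now give $\tau\Pr[X>2\tau]\le\E(X-\tau)_+\le\E X+10e^{-\tau^2K/200}$. Altogether,
\[
\tau\Pr\big[\norm{\Pi\ket{x_u}\ket{x_v}}>r\big]\le\E X+22e^{-\tau^2K/200}.
\]
Here $\E X$ is the average energy of the $K^2$ copies of $\Pi$ in the original state. Sum over the clauses of $H$. The left sides add up to at least $\tau q$, because $\bigotimes_u\ket{x_u}$ is a product state for every outcome.
\end{proof}

\subparagraph*{Dealing with small errors.}
To \emph{weaken} the test $(\zeta_u=p)\vee(\zeta_v=\infty)$ by an integer factor $S\ge1$, add a new qubit $y$ and replace the test with the wire $\zeta_y=S\zeta_v$ and the test $(\zeta_u=p)\vee(\zeta_y=\infty)$.

\begin{lemma}\label{lem:weaken}
Let $\Pi$ be the original test, and let $\Pi_1,\Pi_2$ be the new wire and test. Then $\Pi_1+\Pi_2\succeq\Pi/(4S^2)$. If $\zeta_v$ is finite and \eqref{eq:honest} holds, then setting $\zeta_y=S\zeta_v$ gives both new clauses residual at most $15/(NS)$.
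\end{lemma}
\begin{proof}
For a state $\ket\psi$ let $\psi_{ij}=\bra{p^\perp}_u\bra i_v\bra j_y\ket\psi$, a vector on the remaining qubits. The energy of $\Pi_1$ is at least $\norm{\psi_{01}-S\psi_{10}}^2/(1+S^2)$, and that of $\Pi_2$ is $\norm{\psi_{00}}^2+\norm{\psi_{10}}^2$. The energy of $\Pi$ is
\[
\norm{\psi_{00}}^2+\norm{\psi_{01}}^2\le\norm{\psi_{00}}^2+2\norm{\psi_{01}-S\psi_{10}}^2+2S^2\norm{\psi_{10}}^2\le4S^2\bra\psi(\Pi_1+\Pi_2)\ket\psi .
\]
For the second claim, the wire is satisfied exactly, and the new test has residual at most $\frac{15}N|\zeta_v|(1+S^2|\zeta_v|^2)^{-1/2}\le15/(NS)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from Fact~\ref{fact:pcp}, and may assume that $k$ is large. All implied constants below are absolute. Put
\[
m=k^{\lceil1/\gamma\rceil},\qquad \nu=\min\{1/\epsilon,\ m^{1-2\gamma}\},
\]
so that $\delta^2=c_0^2\nu\epsilon^2$. Let $N$ be the power of two in $[16\nu,32\nu)$, and let $S=\lceil15/(N\epsilon)\rceil$. Since $N\epsilon\le32$, we have $S\le47/(N\epsilon)$. Let $K=\lceil C\log N\rceil$ for a sufficiently large absolute constant $C$.

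Form $H_N^{(K)}$ and weaken each of its tests by the factor $S$. The resulting instance $\tilde H$ has degree $O(K)=O(\log(1/\epsilon))$. Its number of clauses is
\[
\tilde m=O(K^2kN)=O(m^{1-\gamma}\log^2m),
\]
which is at most $m$ for large $k$. Let $H'$ consist of $\lfloor m/\tilde m\rfloor$ disjoint copies of $\tilde H$, padded to exactly $m$ clauses with tests on new, disjoint pairs of qubits. The entries of its projectors lie in $\mathbb Q(i)$ and have $O(\log m)$ bits, and the construction takes polynomial time.

Suppose that $\Phi$ is satisfiable. Give all copies of a qubit the state from Proposition~\ref{prop:gadget}(a), extend it by Lemma~\ref{lem:weaken}, and satisfy the padding exactly. This is a product state in which every clause of $H'$ has residual at most $15/(NS)\le\epsilon$. Consider a clause $\bk\phi$ whose qubits are in the state $\ket a\ket b$. Replace $\ket\phi$ with its normalized projection onto the orthogonal complement of $\ket a\ket b$. The clause becomes satisfied, and it moves by $|\langle\phi|a,b\rangle|\le\epsilon$ in operator norm. Doing this for every clause shows that we are in case (a).

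Suppose instead that every assignment falsifies at least $\beta k$ clauses. Apply Lemma~\ref{lem:blowup} to $H_N$, with $q=\beta k$ and $m_0=O(kN)$. By the choice of $K$ it gives $E_0(H_N^{(K)})\ge K^2\tau\beta k/2$. By Lemma~\ref{lem:weaken},
\[
E_0(\tilde H)\ge\frac{K^2\tau\beta k}{8S^2}=\Omega\Big(\frac{\tilde m}{NS^2}\Big)=\Omega(\tilde mN\epsilon^2).
\]
The copies of $\tilde H$ contain at least $m/2$ clauses, so $E_0(H')=\Omega(m\nu\epsilon^2)$. This exceeds $\delta^2m$ if $c_0$ is small enough, and we are in case (b). For the last sentence of the theorem, take $H=H'$ in this case.
\end{proof}

The theorem also covers the search problem. In case (a), a state that solves the nearby satisfiable instance to precision $\delta/4$ solves $H'$ to precision $3\delta/4$. In case (b), no state solves $H'$ to precision $\delta$. Measuring the energy of polynomially many copies tells the two apart. So no polynomial time quantum algorithm can prepare such a state from $H'$ unless $\NP\subseteq\mathrm{BQP}$.

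\begin{corollary}\label{cor:energy}
For every fixed $\gamma\in(0,1)$, given a sum $H$ of rank-one projectors on distinct pairs of $n$ qubits, with degree $O(\log n)$, it is $\NP$-hard to distinguish $E_0(H)\le n^{-1+\gamma}$ from $E_0(H)\ge1$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hard} with $\gamma'=\gamma/5$ in place of $\gamma$, and with $m^{-1+2\gamma'}\le\epsilon\le2m^{-1+2\gamma'}$ for large $m$. Then $\delta^2=c_0^2\epsilon$. In case (b) the ground energy exceeds $c_0^2m^{2\gamma'}\ge1$. In case (a), by \eqref{eq:transfer} and $n\le2m$, it is at most $m\epsilon^2\le4m^{-1+4\gamma'}\le n^{-1+\gamma}$ for large $m$.
\end{proof}

\section{Solving Noisy Quantum 2SAT}\label{sec:alg}

This section shows that the exponents in Theorem~\ref{thm:hard} cannot be improved.

\begin{theorem}\label{thm:alg}
There is a randomized classical algorithm with the following property. Its input is $\epsilon\in(0,1)$ and an instance $H'$ that is $\epsilon$-close to a satisfiable instance $H$. In time polynomial in the input length and $1/\epsilon$, it outputs a tensor product of one-qubit and two-qubit states that, with probability at least $1/2$, solves $H$ to precision
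\[
O\big(\min\{\sqrt{\epsilon\log n},\ \sqrt m\,\epsilon\log n\}\big).
\]
Consequently, noisy $\QSAT$ with parameters $(\epsilon,\delta)$ can be decided in the same randomized time when $\delta$ exceeds this minimum by a sufficiently large constant factor.
\end{theorem}

Both terms of the minimum come from one tail bound for bilinear equations.

\begin{prop}\label{prop:round}
Consider $n$ variables and a list of constraints $e=(u,v,M_e)$, where $u\ne v$ and $M_e$ is a $2\times2$ matrix with $\norm{M_e}\le1$. Suppose that there are unit vectors $a^*_u\in\C^2$ with $|a_u^{*T}M_ea^*_v|\le\epsilon$ for all $e$. Then in time polynomial in the input length and $1/\epsilon$ one can sample unit vectors $x_u$ such that, for every constraint and every $t\in(0,1]$,
\[
\Pr\big[\,|x_u^TM_ex_v|>t\,\big]=O\Big(\frac{\epsilon\log n}{t}\Big).
\]
\end{prop}

The obstacle is that a chain of wires can magnify errors exponentially. We remove it by a change of coordinates at each variable. The algorithm has four steps:
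\begin{enumerate}
\item[(1)] Find locally consistent distributions over the values of the variables.
\item[(2)] Solve a classical $\SAT{2}$ instance to decide which region of each Bloch sphere to magnify.
\item[(3)] In the magnified coordinates, align all variables that are tightly linked to a common centre.
\item[(4)] Partition the variables at random, and choose one random direction for each part.
\end{enumerate}
Throughout we put $\eta=3\epsilon$, $c=1/32$ and $\kappa=2/c^2$.

\subparagraph*{Step 1: local distributions.}
Let $\Omega$ be a set of $\poly(1/\epsilon)$ pairwise non-parallel unit vectors such that every unit vector is, up to a phase, within Euclidean distance $\epsilon$ of one of them. Moving each $a^*_u$ to $\Omega$, we may assume that $a^*_u\in\Omega$ and $|a_u^{*T}M_ea^*_v|\le\eta$.

Consider the linear program that asks for a distribution on $\Omega^U$ for every set $U$ of at most three variables. The distributions must have consistent marginals. For each constraint $e=(u,v,M_e)$, values $a,b$ of $u,v$ with $|a^TM_eb|>\eta$ must have probability zero. The point masses at $a^*$ are feasible. We compute a feasible solution of maximal support, by maximizing each coordinate in turn and averaging the results.

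Let $D_u\subseteq\Omega$ be the set of values of $u$ that have positive probability. Call values $a$ of $u$ and $b$ of $v$ \emph{compatible} if they have positive joint probability. For $u=v$ this means $a=b\in D_u$. By maximality, $a^*_u$ and $a^*_v$ are always compatible. By consistency of the marginals,
\begin{equation}\label{eq:extend}
\text{for any two compatible values, every variable has a value compatible with both.}
\end{equation}

\subparagraph*{Step 2: choosing the magnification.}
For distinct $x,y\in D_u$, let $B_{xy}$ be the matrix with columns $x$ and $d(x,y)\,x^\perp$, where $x^\perp$ is a unit vector orthogonal to $x$. Let $\mathcal F_u$ be the family consisting of $D_u$, the sets
\begin{equation}\label{eq:balls}
\{a\in D_u:\ d(B_{xy}^{-1}a,B_{xy}^{-1}z)\le2c\},\qquad x,y,z\in D_u,\ x\ne y,
\end{equation}
and the complements of all these sets in $D_u$.

We \emph{select} one set from each complementary pair, subject to the following rule. Whenever $F\in\mathcal F_u$ and $F'\in\mathcal F_v$ are selected, some value in $F$ is compatible with some value in $F'$. The rule also applies when $u=v$ and when $F=F'$, so the selected sets of one variable are nonempty and pairwise intersecting. Since the rule only forbids certain pairs of selections, it is a $\SAT{2}$ instance of polynomial size. It is satisfied by selecting the sets that contain $a^*_u$. We compute any solution.

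For each $u$, let $F_u$ be a selected set of least diameter with respect to $d$. If $F_u=\{x\}$, let $B_u$ have columns $x$ and $0$. Otherwise let $B_u=B_{xy}$, where $x,y\in F_u$ attain the diameter. In both cases $\norm{B_u}=1$. A unit vector $\lambda$ is a \emph{label} of the value $a\in D_u$ if $B_u\lambda$ is a nonzero multiple of $a$. Labels are compatible if their values are. If $B_u$ is invertible, every value in $D_u$ has exactly one label up to a phase.

The next lemma says that compatible labels cannot all be crowded near two given points. We write $\sigma_1(V)\ge\sigma_2(V)$ for the singular values of $V$.

\begin{lemma}\label{lem:spread}
Let $u,v$ be variables, possibly equal.
\begin{enumerate}
\item[(a)] For all nonzero $p,p'\in\C^2$ there are compatible labels $\lambda$ of $u$ and $\lambda'$ of $v$ with $d(\lambda,p)\ge c$ and $d(\lambda',p')\ge c$.
\item[(b)] If $|\lambda^TV\lambda'|\le\xi$ for all compatible labels of $u$ and $v$, then $c^2\sigma_1(V)\le\sigma_2(V)+\xi$.
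\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to find a selected set in $\mathcal F_u$ each of whose values has a label at distance at least $c$ from $p$. We then do the same for $v$ and $p'$ and apply the selection rule.

If $F_u=\{x\}$, then every unit vector with nonzero first entry is a label of $x$, so $F_u$ will do. Otherwise write $B=B_u=B_{xy}$ and $\varrho=d(x,y)>0$. If no label of $u$ is within $c$ of $p$, then $D_u$ will do. So suppose that $z\in D_u$ has such a label, and let $Z$ be the set \eqref{eq:balls} for $x,y,z$. It contains every value whose label is within $c$ of $p$. We show that $Z$ is not selected, so that its complement is the set we need.

If $Z$ were selected, it would share a value with $F_u$. Let $\lambda^*=(\lambda^*_0,\lambda^*_1)$ be the label of that value. Then
\[
\varrho\ge d(B\lambda^*,x)=\frac{\varrho|\lambda^*_1|}{\norm{B\lambda^*}}.
\]
Thus $\norm{B\lambda^*}\ge|\lambda_1^*|$. Also $\norm{B\lambda^*}\ge|\lambda^*_0|$, so $\norm{B\lambda^*}\ge1/\sqrt2$. The labels of $Z$ are at distance at most $4c=1/8$ from each other. Up to a phase, each such label $\lambda$ has $\norm{\lambda-\lambda^*}\le\sqrt2\,d(\lambda,\lambda^*)\le\sqrt2/8$, and hence $\norm{B\lambda}\ge1/2$. Any two of them therefore satisfy
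\[
d(B\lambda,B\tilde\lambda)=\frac{\varrho\,d(\lambda,\tilde\lambda)}{\norm{B\lambda}\norm{B\tilde\lambda}}\le\frac\varrho2 .
\]
So $Z$ has smaller diameter than $F_u$, contradicting the choice of $F_u$.

(b) The leading term of the singular value decomposition of $V$ can be written as $\sigma_1(V)(Jp)(Jp')^T$ with unit vectors $p,p'$. Hence $|\lambda^TV\lambda'|\ge\sigma_1(V)\,d(\lambda,p)\,d(\lambda',p')-\sigma_2(V)$. Now apply (a).
\end{proof}

\subparagraph*{Step 3: aligning nearby variables.}
For a constraint $e=(u,v,M_e)$ put $W_e=B_u^TM_eB_v$. Since $\norm{B_u}=\norm{B_v}=1$,
\begin{equation}\label{eq:W}
|\lambda^TW_e\lambda'|\le\eta\quad\text{for all compatible labels $\lambda$ of $u$ and $\lambda'$ of $v$.}
\end{equation}
Form a graph on the variables with an edge of length $\ell_e=\eta/\norm{W_e}$ for each constraint with $W_e\ne0$, and let $\dist$ be its shortest path distance. In these coordinates, errors grow only additively along short paths.

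\begin{lemma}\label{lem:transport}
Let $u\ne w$ and $\dist(u,w)\le\kappa^{-3}$. Then $B_u$ and $B_w$ are invertible. Moreover, one can compute $T_u\in\SL$ with $\norm{T_u}^2\le\kappa$ such that
\[
d(T_u\lambda,\mu)\le\kappa^2\dist(u,w)\quad\text{for all compatible labels $\lambda$ of $u$ and $\mu$ of $w$.}
\]
\end{lemma}
\begin{proof}
First consider one edge with $\ell_e\le1/\kappa$. By \eqref{eq:W} and Lemma~\ref{lem:spread}(b),
\[
\sigma_2(W_e)\ge(c^2-\ell_e)\norm{W_e}\ge\norm{W_e}/\kappa .
\]
So $W_e$ is invertible, and so are the matrices $B$ at both of its ends. Write $W_e$ as a scalar multiple of $T^TJ$ with $T\in\SL$. For compatible labels at the two ends,
\begin{equation}\label{eq:edge}
d(T\lambda,\lambda')=\frac{|\lambda^TW_e\lambda'|}{\norm{W_e^T\lambda}}\le\frac{\eta}{\sigma_2(W_e)}\le\kappa\ell_e .
\end{equation}
Transposing $W_e$ gives such a map in the other direction.

We now use induction along a shortest path from $w$ to $u$. All its edges have length at most $1/\kappa$, so all its vertices have invertible matrices $B$. In particular $T_w=I$ has the required properties. Let $e$ be the last edge, joining $u$ to $v$. Let $T$ be the map \eqref{eq:edge} from labels of $u$ to labels of $v$, and put $T_u=T_vT$. Given compatible labels $\lambda$ of $u$ and $\mu$ of $w$, use \eqref{eq:extend} to find a label $\lambda'$ of $v$ compatible with both. By \eqref{eq:lip},
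\[
d(T_u\lambda,\mu)\le\norm{T_v}^2d(T\lambda,\lambda')+d(T_v\lambda',\mu)\le\kappa^2\ell_e+\kappa^2\dist(v,w)=\kappa^2\dist(u,w).
\]
It remains to restore the bound on the norm. The last quantity is at most $1/\kappa$, so $|\lambda^TT_u^TJ\mu|\le\norm{T_u}/\kappa$ for all compatible $\lambda,\mu$. The singular values of $T_u^TJ$ are $\norm{T_u}$ and $1/\norm{T_u}$. Lemma~\ref{lem:spread}(b), applied to $u$ and $w$, gives $(c^2-1/\kappa)\norm{T_u}\le1/\norm{T_u}$, that is, $\norm{T_u}^2\le\kappa$.
\end{proof}

The maps $T_u$ follow shortest paths, so an edge off these paths can collect the errors of a whole cycle. Averaging over the distributions of Step~1 removes this loss.

\begin{lemma}\label{lem:frames}
There is an absolute constant $\Delta>0$ with the following property. Let $U$ be the set of variables within distance $\Delta$ of a variable $w$. One can compute matrices $h_u$, $u\in U$, with $\norm{h_u},\norm{h_u^{-1}}=O(1)$, such that for every constraint $e=(u,v,M_e)$ with $u,v\in U$ and every unit vector $\lambda$,
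\[
|(h_u\lambda)^TW_e(h_v\lambda)|=O(\eta).
\]
\end{lemma}
\begin{proof}
We take $\Delta\le\kappa^{-3}$ sufficiently small. The implied constants below do not depend on $\Delta$. If $U=\{w\}$, put $h_w=I$. Otherwise Lemma~\ref{lem:transport} applies throughout $U$, with $T_w=I$. Since $B_w$ is invertible, Lemma~\ref{lem:spread}(a) for the pair $w,w$ gives a label at distance at least $c$ from any two given points. Thus $w$ has three labels $p_1,p_2,p_3$ at pairwise distance at least $c$.

Let $b_1=(1,0)^T$, $b_2=(0,1)^T$ and $b_3=(1,1)^T$. For pairwise non-parallel vectors $\mu_1,\mu_2,\mu_3$, consider the matrix
\begin{equation}\label{eq:frame}
\frac{\big(\ [\mu_3,\mu_2]\,\mu_1\ \big|\ [\mu_1,\mu_3]\,\mu_2\ \big)}{\sqrt{[\mu_3,\mu_2]\,[\mu_1,\mu_3]\,[\mu_1,\mu_2]}},
\end{equation}
given by its two columns and defined up to sign. It has determinant one. It maps each $b_j$ to a multiple of $\mu_j$, because the columns of the numerator add up to $[\mu_1,\mu_2]\mu_3$. Let $G_0$ be this matrix for $p_1,p_2,p_3$, with either sign. Then $\norm{G_0}=O(1)$.

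For $u\in U$ we define a random matrix $G_u$. Independently for $j=1,2,3$, draw a value of $u$ from the distribution of Step~1, conditioned on $w$ having the value with label $p_j$. Let $\lambda_j$ be its label. By Lemma~\ref{lem:transport}, the unit multiple $\mu_j$ of $T_u\lambda_j$ nearest to $p_j$ has $\norm{\mu_j-p_j}=O(\Delta)$. The denominator in \eqref{eq:frame} is bounded away from zero near $(p_1,p_2,p_3)$. So with one of its two signs, the matrix \eqref{eq:frame} is within $O(\Delta)$ of $G_0$. Multiply it on the left by $T_u^{-1}$ to obtain $G_u$. For every outcome,
\begin{equation}\label{eq:G}
\det G_u=1,\qquad G_ub_j\text{ is a multiple of }\lambda_j,\qquad\norm{G_u-T_u^{-1}G_0}=O(\Delta).
\end{equation}
Put $h_u=\E\,G_u$, which is a sum of at most $|\Omega|^3$ terms. It is within $O(\Delta)$ of $T_u^{-1}G_0$, a matrix of determinant one and norm $O(1)$. For small $\Delta$, both $h_u$ and $h_u^{-1}$ therefore have norm $O(1)$.

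Now fix a constraint on $u,v\in U$ and write $W=W_e$. Couple $G_u$ and $G_v$ by drawing, for each $j$, the values of $u$ and $v$ jointly from the distribution on $\{u,v,w\}$ with the same conditioning. The values drawn together are compatible. By \eqref{eq:W} and \eqref{eq:G}, the random matrix $V=G_u^TWG_v$ has $|b_j^TVb_j|=O(\eta)$ for $j=1,2,3$. These three numbers determine the symmetric part of $V$. So $V=\theta J+Y$ for a scalar $\theta$ and a symmetric matrix $Y$ of norm $O(\eta)$. Taking determinants,
\[
\det W=\det V=\theta^2+\det Y=\theta^2+O(\eta^2).
\]
Fix a square root $\theta_0$ of $\det W$. Then $|\theta-\theta_0||\theta+\theta_0|=O(\eta^2)$, so every outcome $V$ is within $O(\eta)$ of $\theta_0J$ or of $-\theta_0J$.

We claim that one sign serves for all outcomes. By \eqref{eq:G}, any two outcomes differ by $O(\Delta\norm W)$. Also $\norm W=O(\norm V)=O(|\theta_0|+\eta)$, since $G_u$ and $G_v$ have bounded inverses. If both signs occur, then $2|\theta_0|\le O(\Delta)|\theta_0|+O(\eta)$. For small $\Delta$ this forces $|\theta_0|=O(\eta)$, and then either sign serves. This proves the claim.

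After changing the sign of $\theta_0$ if necessary, $G_u^TWG_v=\theta_0J+O(\eta)$ for every outcome. Since $G_u^TJG_u=J$, this gives
\[
WG_v=\theta_0JG_u+O(\eta).
\]
This relation is linear in $G_u$ and $G_v$, so taking expectations gives $Wh_v=\theta_0Jh_u+O(\eta)$. Hence $(h_u\lambda)^TW(h_v\lambda)=\theta_0[h_u\lambda,h_u\lambda]+O(\eta)=O(\eta)$.
\end{proof}

\subparagraph*{Step 4: rounding.}
Sample the partition of Fact~\ref{fact:partition}, with the constant $\Delta$ of Lemma~\ref{lem:frames}. For each part, compute the matrices $h_u$ for its centre and draw an independent, uniformly random unit vector $\lambda\in\C^2$. For every $u$ in that part, output
\[
x_u=\frac{B_uh_u\lambda}{\norm{B_uh_u\lambda}}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Fix a constraint $e=(u,v,M_e)$ and condition on the partition. Let $\lambda,\lambda'$ be the vectors drawn for the parts of $u$ and $v$. Then
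\[
|x_u^TM_ex_v|=\frac{|(h_u\lambda)^TW_e(h_v\lambda')|}{\norm{B_uh_u\lambda}\,\norm{B_vh_v\lambda'}}.
\]
This vanishes if $W_e=0$, so assume $W_e\ne0$. We have $\norm{B_uh_u}\ge1/\norm{h_u^{-1}}=\Omega(1)$. The squared overlap of $\lambda$ with a top right singular vector of $B_uh_u$ is uniform on $[0,1]$. Therefore $\Pr[\norm{B_uh_u\lambda}^2<s]=O(s)$ for all $s>0$, and likewise for $v$. If the numerator is always at most $\xi$, the ratio can exceed $t$ only when one of the two squared norms is below $\xi/t$. This has probability $O(\xi/t)$.

If $u$ and $v$ are in the same part, Lemma~\ref{lem:frames} gives $\xi=O(\eta)$. Otherwise we can take $\xi=O(\norm{W_e})$. By Fact~\ref{fact:partition}, the second case has probability $O(\ell_e\log n)$. Since $\ell_e\norm{W_e}=\eta$,
\[
\Pr\big[\,|x_u^TM_ex_v|>t\,\big]=O\Big(\frac\eta t\Big)+O(\ell_e\log n)\cdot O\Big(\frac{\norm{W_e}}t\Big)=O\Big(\frac{\epsilon\log n}t\Big).
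\]

All four steps take polynomial time, and none needs exact real arithmetic. At a cost of $O(\epsilon)$ we may take the $M_e$ and the vectors of $\Omega$ to be rational. The linear program has coefficients $0,\pm1$. Each comparison in Steps~1 and~2 involves a bounded number of rationals and square roots, so it can be made exactly. The lengths $\ell_e$ may be rounded up by a factor of at most two. The matrices $T_u$ are products of at most $n$ matrices of bounded norm, and $h_u$, $\lambda$ and $x_u$ are needed only up to an error $\epsilon^{O(1)}$. So polynomially many bits suffice.
\end{proof}

\subparagraph*{Dealing with higher rank projectors.}
A clause of rank three can force its two qubits to be entangled. We set such pairs aside before applying Proposition~\ref{prop:round}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Since $\epsilon<1$, corresponding clauses of $H$ and $H'$ have equal rank. For a clause of rank three, let $\ket\psi$ and $\ket{\psi'}$ span its kernels in $H$ and $H'$. Their trace distance is at most $\epsilon$. Recall that the trace distance from a pure two-qubit state to the nearest product state is its smaller Schmidt coefficient. Call the pair \emph{rigid} if this coefficient exceeds $\epsilon$ for $\ket{\psi'}$. On a rigid pair $\ket\psi$ is entangled. Call the qubits outside rigid pairs \emph{free}.

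Let $\ket\Gamma$ be a ground state of $H$ as in Fact~\ref{fact:product}. Each rigid pair is a factor of $\ket\Gamma$, so the rigid pairs are disjoint. A clause of $H$ that joins two different factors annihilates the tensor product of the supports of the two reduced states. Suppose that one of its qubits lies in an entangled factor. The support there is $\C^2$ and the clause is nonzero, so the other qubit $v$ is in a pure state $a^*_v$. In particular $v$ is free, and the clause annihilates $\C^2\otimes a^*_v$.

Replace every entangled factor of $\ket\Gamma$ that is not on a rigid pair with its normalized leading Schmidt term. This moves it by at most $2\epsilon$ in trace distance, so its own clause in $H'$ has residual at most $3\epsilon$. By the previous paragraph, all other clauses of $H$ stay satisfied. Every free qubit $u$ now has a pure state $a^*_u$.

We form constraints as follows, with $\ket\phi$ running over an orthonormal basis of the range of a clause of $H'$. For a clause on two free qubits $u,v$, take the bilinear forms $\langle\phi|a_u,a_v\rangle$. For a clause joining a qubit $u$ of a rigid pair to a free qubit $v$, take the forms $(a_u)_j\,\langle\phi|i,a_v\rangle$ for $i,j\in\{0,1\}$, where $a_u$ is a dummy variable. All these forms have modulus at most $3\epsilon$ at $a^*$, for any unit values of the dummy variables.

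Apply Proposition~\ref{prop:round} with $3\epsilon$ in place of $\epsilon$. Output $x_u$ on each free qubit and $\ket{\psi'}$ on each rigid pair. Let $R_e$ be the residual of the clause $e$ of $H'$ in this state. It is zero for the clause of a rigid pair. For any other clause, $R_e^2$ is at most the sum of the squared moduli of its $O(1)$ forms at $x$. Here we use that the reduced state of a qubit of a rigid pair is at most $I$. Hence, for some $\xi=O(\epsilon\log n)$,
\[
\Pr[R_e>t]\le\xi/t\qquad\text{for all $e$ and all $t>0$.}
\]

Put $t_0=\min\{1,4m\xi\}$. With probability at least $3/4$, every $R_e$ is at most $t_0$. Moreover
\[
\E\min\{R_e,t_0\}^2=\int_0^{t_0}2t\Pr[R_e>t]\,dt\le2\xi t_0 .
\]
By Markov's inequality and a union bound, $\sum_eR_e^2\le8\xi t_0m$ with probability at least $1/2$. The output then solves $H'$ to precision $O(\min\{\sqrt\xi,\sqrt m\,\xi\})$, and \eqref{eq:transfer} gives the claim for $H$.

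To decide noisy $\QSAT$, run the algorithm and accept if it returns a state that solves $H'$ to precision $\delta-\epsilon$. If $H$ is satisfiable, this happens with probability at least $1/2$. If $E_0(H)>\delta^2m$, then by \eqref{eq:transfer} it never happens.
\end{proof}

\end{document}
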